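# Ties in $k$-Pareto Optimality-Based Sorting: Poisson, Bernoulli and Geometric Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting by $k$-Pareto optimality orders items by the number of items that dominate them. We ask how many equivalence classes this produces in a random sample of size $n$, and how large they are. For every partial order and every probability measure, the number of classes is $o(n)$ exactly when the $k$-Pareto optimality of a random item has a singular distribution. Under a structural hypothesis, which cannot simply be dropped, we determine the limiting distribution of the class sizes. Given its position, the size of a class is a sum of independent Poisson, Bernoulli and geometric variables, contributed respectively by spread-out mass, by chains, and by one-dimensional antichains. The result covers every density on $\mathbb R^d$, $d\ge2$, without any smoothness assumption. For such data there are asymptotically at most $(1-1/e)n$ classes and at most $n/e$ untied items, and both constants are optimal.

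## 1 Introduction

A recommender system or a genetic algorithm has to choose among items that are only partially ordered. It usually gives each item a score and leaves equal scores to a secondary heuristic. The number of distinct scores thus measures how much of the decision is made by the sorting itself.

Ruppert, Aleksandrova and Engel [1] propose to use *$k$-Pareto optimality*, the measure of the set of strictly preferable items, and show that it maximizes the choice offered by a selection. For the counting measure, this is the dominance count also used by Fonseca and Fleming [2]. One argument given in [1] for this score is that it produces few ties. In an experiment with 500 uniform points in the plane, it yields 259 classes, against 39 Pareto fronts.

The number of Pareto fronts is well understood: for regular densities on $\mathbb R^d$ it has order $n^{1/d}$ [3, 4]. Much less is known about the other number. For two independent criteria, the scores form the inversion table of a uniform permutation, whose number of distinct entries has the Eulerian distribution (Dumont [5]). That argument relies on the independence of the entries, which is special to this case.

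Other work concerns different scales. The number of items with a fixed small score has been studied since Barndorff-Nielsen and Sobel [6], and recently in growing dimension [7]. The empirical distribution of all scores is Kendall's process [8, 9]. Its limit theory controls long blocks of consecutive scores, but not individual classes. To our knowledge, even the order of the number of classes was not known for three independent criteria.

This paper makes four contributions.

1. For arbitrary partial orders and measures, we determine the upper limit of the expected number of classes per item up to a factor of 3 (Theorem 1).
2. For a large family of orders and measures, we find the exact limit law of the class sizes (Theorem 2). We show that a limit need not exist in general (Proposition 1).
3. We apply the law to random vectors and obtain sharp bounds valid for all densities (Section 4).
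4. We compare the ties produced by the two algorithms of [1], *PO-count* and *PO-prob* (Section 5).

## 2 Sorting with Ties

### 2.1 Definitions

Let $(X,\mu)$ be a standard Borel probability space with a measurable strict partial order $\prec$. We read $y\prec x$ as "$y$ is strictly preferable to $x$". Put
$$D_x=\{y: y\prec x\},\qquad F(x)=\operatorname{po}(x)=\mu(D_x).$$
Measurable sets modulo null sets form a complete separable metric space under $\rho(D,D')=\mu(D\triangle D')$. We write $\rho(x,y)=\rho(D_x,D_y)$. By transitivity,
$$x\prec y\implies D_x\subseteq D_y\ \text{ and }\ \rho(x,y)=F(y)-F(x).\tag{1}$$

**Definition 1.** The *Kendall distribution* $K$ is the image of $\mu$ under $F$. The density of its absolutely continuous part is denoted by $\kappa$. The density obtained in the same way from the restriction $\mu|_A$ is denoted by $\kappa_A$.

The ties also depend on how many different sets $D_x$ have nearly the same measure. This motivates the next definition.

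**Definition 2.** A measurable set $A\subseteq X$ is

- *flat* if $F(A)$ is Lebesgue null;
- *thin* if, for some $C$, we have $\rho(x,y)\le C|F(x)-F(y)|$ for all $x,y\in A$;
- *spread* if there are $C,\beta>0$ such that, for all measurable $D$, all $\delta>0$ and all intervals $J$,
$$\mu\{y\in A:\rho(D_y,D)\le\delta,\ F(y)\in J\}\le C\delta^\beta|J|.\tag{2}$$

We call $(X,\mu,\prec)$ *tame* if, up to a null set, $X$ is a countable union of flat sets, spread sets, chains and thin antichains.

Every chain is thin, by (1). All four properties pass to subsets, so we take the union to be disjoint. We write $X^{\rm sp}$, $X^{\rm ch}$ and $X^{\rm an}$ for the unions of the spread sets, the chains and the thin antichains.

### 2.2 The Tie Problem

Draw $n$ independent items from $\mu$. The *score* of a sampled item is the number of sampled items strictly preferable to it, that is, its $k$-Pareto optimality for the counting measure. Let $N_j$ be the number of items with score $j$, and put
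$$C_n=\#\{j:N_j>0\},\qquad C_{n,m}=\#\{0\le j<n:N_j=m\}.$$

**Tie Problem.** Determine the behavior of $C_n/n$ and $C_{n,m}/n$ as $n\to\infty$.

### 2.3 Example

Consider the coordinatewise order on the unit square. For the uniform measure, list the sample by its first coordinate. The scores are independent, and the $i$-th is uniform on $\{0,\dots,i-1\}$. Hence $N_{\lfloor nt\rfloor}$ is asymptotically **Poisson** with mean $\kappa(t)=-\log t$. By [5], $C_n$ has mean $(n+1)/2$ and variance $(n+1)/12$. For $n=500$ this gives $250.5\pm6.5$, consistent with the 259 classes observed in [1].

Now put mass $1/2$ uniformly on each diagonal. Moving up the upper half of the increasing diagonal, one third of the newly dominating points lie on that diagonal. Thus for $t>1/4$ the limit of $N_{\lfloor nt\rfloor}$ is **Bernoulli** with mean $1/3$.

A point $x$ of the decreasing diagonal is dominated only by the points of the increasing diagonal below $\min(x_1,x_2)$. Thus for $t<1/4$ a class consists of one point of the increasing diagonal and a **geometric** number, with mean 2, of points of the decreasing one. We will show that no other laws occur in tame spaces.

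## 3 The Tie Theorems

Our first theorem needs no hypothesis.

**Theorem 1.** *Let $c^*=\int_0^1\min(1,\kappa(t))\,dt$. Then*
$$\frac{c^*}3\le\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\cdot\frac{\mathbb EC_n}{n}\le\limsup_{n\to\infty}\frac{\mathbb EC_n}n\le c^*.$$
*In particular, $C_n/n\to0$ in probability if and only if $K$ is singular.*

For a tame space, let $\mu_t$ be the conditional law of an item given $F=t$. For each set $D$, taken modulo null sets, define
$$\begin{aligned}
\lambda(t)&=\kappa(t)\,\mu_t(X^{\rm sp}),\\
p_D(t)&=\kappa(t)\,\mu_t\{x\in X^{\rm ch}:\rho(D_x,D)=0\},\\
q_D(t)&=\kappa(t)\,\mu_t\{x\in X^{\rm an}:\rho(D_x,D)=0\}.
\end{aligned}$$
A thin set contributes at most one $D$ at each level $t$. Therefore $\lambda+\sum_D(p_D+q_D)=\kappa$ almost everywhere, with countably many nonzero terms. Lemma 3 will show that $p_D\le1$.

**Theorem 2.** *Let $(X,\mu,\prec)$ be tame, and define $g_m(t)$ by*
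$$G_t(z)=\sum_{m\ge0}g_m(t)z^m=e^{\lambda(t)(z-1)}\prod_D\frac{1+p_D(t)(z-1)}{1-q_D(t)(z-1)}.\tag{3}$$
*Then, in probability, for every $m\ge0$,*
$$\frac{C_{n,m}}n\to\int_0^1g_m(t)\,dt,\qquad\text{and so}\qquad\frac{C_n}n\to\int_0^1\Big(1-e^{-\lambda(t)}\prod_D\frac{1-p_D(t)}{1+q_D(t)}\Big)dt.$$

Formula (3) describes an independent sum of a Poisson variable with mean $\lambda$, Bernoulli variables with means $p_D$, and geometric variables with means $q_D$. These are the occupancy laws of Maxwell–Boltzmann, Fermi–Dirac and Bose–Einstein statistics.

In the proofs we attach to each item an independent uniform label, which the order ignores. This makes $\mu$ atomless. The only property of a chain that we use besides thinness, namely that $F(x)<F(y)$ implies $x\prec y$, is preserved.

### 3.1 Arbitrary Orders

We begin with the upper bound, in a form that will also dispose of flat sets.

**Lemma 1.** *The expected number of distinct scores of sampled items in a measurable set $A$ is at most $n\int_0^1\min(1,\kappa_A)+o(n)$.*

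*Proof.* Let $Z\subseteq[0,1]$ be compact. By Chebyshev's inequality, the expected number of sampled items $x$ whose score differs from $nF(x)$ by more than $n^{2/3}$ is $o(n)$. The other items with $F(x)\in Z$ have at most $n|Z|+o(n)$ possible scores. The expected number of scores is therefore at most
$$n|Z|+n\mu\{x\in A:F(x)\notin Z\}+o(n).$$
Now let $Z$ approximate from inside the union of $\{\kappa_A>1\}$ and a null set carrying the singular part of $K$. ∎

The lower bound comes from summing over the sample size.

**Summation Formula.** *Let $P_n(x,y)$ be the probability that $x$ and $y$ tie in a sample consisting of $x$, $y$ and $n-2$ random items. If $x,y$ are comparable, then $P_n(x,y)=0$. Otherwise,*
$$\sum_{n\ge2}P_n(x,y)=\frac1{|F(x)-F(y)|}\in(0,\infty].$$

*Proof.* Comparable items have different scores by transitivity. For incomparable items, the difference of the scores is a random walk started at 0. Its steps are $+1$ with probability $\mu(D_x\setminus D_y)$, $-1$ with probability $\mu(D_y\setminus D_x)$, and 0 otherwise. Such a walk is never at 0 again with probability equal to the absolute value of its drift, which is $|F(x)-F(y)|$. The expected number of visits to 0 is the reciprocal. ∎

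*Proof of Theorem 1.* The last inequality is Lemma 1, and the middle one is immediate.

Using the labels, choose $A$ so that the image of $\mu|_A$ under $F$ is exactly $\min(1,\kappa(t))\,dt$. Let $T_n$ be the number of unordered tied pairs of sampled items in $A$. The Summation Formula gives
$$\sum_{n\le N}\frac{\mathbb ET_n}{n^2}\le\frac12\iint_{A^2}\min\Big(N,\frac1{|F(x)-F(y)|}\Big)d\mu\,d\mu\le c^*(1+\log N).$$
Every integer $m\ge1$ satisfies $\frac23m-\frac13\binom m2\le1$. Summing over the classes gives $\mathbb EC_n\ge\frac23c^*n-\frac13\mathbb ET_n$, and the first inequality follows. ∎

### 3.2 Threads

From now on the space is tame. We move into the flat part the preimage of a null set carrying the singular part of $K$. On every other piece, the image of $\mu$ under $F$ is then absolutely continuous.

We first turn a thin set into a set moving in time. The construction is a one-dimensional case of the representation of Lipschitz maps into $L^1$ by cuts [10].

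**Lemma 2.** *For every thin set $B$ there are a constant $C$ and sets $D(s)$, $0\le s\le1$, such that:*

1. *$\mu(D(s))=s$, and $\rho(D_x,D(F(x)))=0$ for all $x\in B$;*
2. *for every $y$, the function $s\mapsto1_{D(s)}(y)$ is a right-continuous step function, and the $\mu$-mean of its number of jumps in any interval $J$ is at most $C|J|$.*

We call such a family a *thread*.

*Proof.* The map $F(x)\mapsto D_x$ is Lipschitz for $\rho$. Extend it to the closure of $F(B)$, and put $D(0)=\emptyset$ and $D(1)=X$. On each remaining gap $(s,s')$, remove $D(s)\setminus D(s')$ and add $D(s')\setminus D(s)$, both at constant speed. This gives a $C$-Lipschitz family with property 1.

By monotone convergence, the variation of $s\mapsto1_{D(s)}(y)$ along the rationals in $J$ has mean at most $C|J|$. It is therefore finite for almost every $y$. Discard the exceptional $y$ and take right limits along the rationals. This changes each $D(s)$ by a null set and gives property 2. ∎

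Let $D_1(\cdot),D_2(\cdot),\dots$ be threads for all the chains and thin antichains. Assign $x\in X^{\rm ch}\cup X^{\rm an}$ to the set $B_a$ if $a$ is the first index with $\rho(D_x,D_a(F(x)))=0$. Put
$$p_a=\kappa_{B_a\cap X^{\rm ch}},\qquad q_a=\kappa_{B_a\cap X^{\rm an}}.$$
Call $a$ *active* at $t$ if $p_a(t)+q_a(t)>0$. For almost every $t$, the sets $D_a(t)$ of the active threads are distinct modulo null sets, and their pairs $(p_a,q_a)$ are the nonzero pairs $(p_D,q_D)$ in (3).

Let $u_a(s)\,ds$ and $v_a(s)\,ds$ be the $\mu$-mean numbers of entrances into and exits from $D_a$ during $ds$.

**Lemma 3.** *Almost every $x\in B_a$ is outside $D_a$ just before time $F(x)$, and it enters at time $F(x)$ if and only if $x\in X^{\rm ch}$. Moreover, almost everywhere,*
$$u_a-v_a=1,\qquad p_av_a=0,\qquad p_a\le1.\tag{4}$$

*Proof.* Let $B$ be the intersection of $B_a$ with one of the original chains or antichains. By Fubini's theorem, almost every $x\in X$ satisfies
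$$x\in D_a(F(y))\iff x\prec y\qquad\text{for almost every }y\in B.\tag{5}$$
Let $E$ be the set of $t$ such that the image of $\mu|_B$ under $F$ charges both $(t-\varepsilon,t)$ and $(t,t+\varepsilon)$ for all $\varepsilon>0$. This image is carried by $E$. At a time in $E$, both one-sided limits of $1_{D_a(\cdot)}(x)$ can be read off from (5). Doing so at time $F(x)$, for $x\in B$, proves the first assertion.

If $B$ is a chain, then $1\{x\prec y\}$ is nondecreasing in $F(y)$. So almost no item exits at a time in $E$, which gives $p_av_a=0$. Differentiating $\mu(D_a(s))=s$ gives $u_a-v_a=1$. Finally, $p_a\le u_a$ by the first assertion, and $u_a=1$ wherever $p_a>0$. ∎

### 3.3 The Size of a Class

Fix an integer $R$ and a number $t_0$ with $\mu(F>t_0)>0$. An item $x$ is *retained* if $F(x)\le t_0$ and one of the following holds:

- $x$ belongs to one of the first $R$ spread sets;
- $x\in B_a$ for some $a\le R$, and $(p_a+q_a)(F(x))\le R$.

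The retained items of the first kind form a spread set $A$. In this subsection, $B_a$, $\lambda$, $p_a$, $q_a$, $G_t$ and $N_j$ refer to retained items only, so all the densities are bounded. Every sampled item still counts toward the scores of the others.

We also replace the sample by a Poisson process $\eta$ with intensity $n\mu$. The score of $x$ is then $\eta(D_x)$. Three facts about Poisson variables will be used.

**(P1)** A Poisson variable with mean $\ell$ has point probabilities at most $C\ell^{-1/2}$. By unimodality, shifting it by an integer $i$ changes its law by at most $C|i|\ell^{-1/2}$ in total variation.

**(P2)** Two independent Poisson variables whose means have sum $\sigma$ and difference $\Delta$ are equal with probability at most $C\sigma^{-1/2}e^{-\Delta^2/(4\sigma)}$. Indeed, with $b=\sqrt{\sigma^2-\Delta^2}$, this probability is $e^{-\sigma}I_0(b)\le Ce^{b-\sigma}(1+b)^{-1/2}$, where $I_0$ is the modified Bessel function. Now use $\sigma-b\ge\Delta^2/(2\sigma)$ and $(1+\sigma)/(1+b)\le e^{\sigma-b}$.

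**(P3)** The function $s\mapsto n\,\mathbb P(\mathrm{Poisson}(ns)=j)$ is a gamma density with mean $(j+1)/n$ and variance $(j+1)/n^2$.

**Lemma 4.** *For almost every $t\in(0,1)$, the following holds. If $j_1,j_2$ are integers with $j_i=nt+o(\sqrt n)$ and $|j_1-j_2|\to\infty$, and if $z_1,z_2\in(0,1]$, then*
$$\mathbb E\,z_1^{N_{j_1}}z_2^{N_{j_2}}\to G_t(z_1)G_t(z_2).$$

*Proof.* **Step 1: the choice of $t$.** The *state* of an item $y$ at time $s$ is the vector
$$\big(1_{D_a(s)}(y),\ 1\{y\in B_a,\ F(y)\le s\}\big)_{a\le R}.$$
A *jump* is a change of state, and its *type* is the increment $e$. When the second entry for $a$ changes, we say that $y$ is *scored on thread $a$*. The mean number of jumps of type $e$ has a bounded density $r_e(s)$. For $\pi\in\{0,1\}^R$, let $Q_\pi(s)$ be the set of $y$ with $(1_{D_a(s)}(y))_a=\pi$.

Almost every $t$ has the following four properties.

**(a)** It is a Lebesgue point of $\lambda$ and of all $r_e$. The relations between the rates given by Lemma 3 hold at $t$, and the active sets $D_a(t)$ are distinct.

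**(b)** The mean number of jumps in $[t-w,t+w]$ made by items that jump at least twice there is $o(w)$ as $w\to0$.

To see this, let $r^\varepsilon$ be the density of the jumps lying within $\varepsilon$ of another jump of the same item. Each item has finitely many jumps, so $r^\varepsilon\downarrow0$ almost everywhere. It suffices to take a common Lebesgue point of $r^1,r^{1/2},r^{1/3},\dots$ at which this convergence holds.

**(c)** If $\mu(Q_\pi(t))=0$, then $t$ is a density point of $\{s:\mu(Q_\pi(s))=0\}$.

**(d)** For every $L$, the image of $\sqrt n\,\mu|_{A\cap\{|F-t|\le L/\sqrt n\}}$ under $x\mapsto(\sqrt n(F(x)-t),D_x)$ converges weakly to $\mathrm{Leb}|_{[-L,L]}\otimes\nu_t$. Here $\nu_t$ is the image of $\kappa(t)\mu_t|_A$ under $x\mapsto D_x$, and has mass $\lambda(t)$.

Property (d) is Lebesgue's differentiation theorem for $s\mapsto\int h\,d\nu_s$, with $h$ in a countable convergence-determining family.

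Fix such a $t$ and a large $L$, and put $w=L/\sqrt n$ and $I=(t-w,t+w]$. Limits are taken as $n\to\infty$ with $L$ fixed. The constants in $O(L^{-1})$ and $O(L^{-2})$ do not depend on $L$.

By (P3), the expected number of retained items with score $j_i$ and $F\notin I$ is $O(L^{-2})$. By (a) and (P1), the expected number with score $j_i$ and $F\in I$ on inactive threads is $o(1)$. We may ignore both groups.

**Step 2: decoupling the threads from their initial values.** Put $Y_a(s)=\eta(D_a(s))$. Almost surely no two sampled items jump at the same time. By Lemma 3, the score of a sampled $x\in B_a$ is therefore almost surely $Y_a(F(x)-)$.

Divide $X$ into three parts. An item is *still* if it has no jump in $I$. It is *regular* if it has exactly one jump in $I$ and lies in a set $Q_\pi(t-w)$ with $\mu(Q_\pi(t))>0$. All other items are *irregular*.

The mean number of jumps of irregular items in $I$ is $o(w)$. For items with several jumps this is (b). If $\mu(Q_\pi(t))=0$, then (c) provides $s\in[t-2w,t-w]$ with $\mu(Q_\pi(s))=0$. Almost every item of $Q_\pi(t-w)$ has then already jumped in $(s,t-w]$, so (b) applies with $2w$.

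The paths $Y_a$ on $I$ and the scoring times are determined by three data: the regular sampled items, the irregular sampled items, and the sums $Z_\pi+Z'_\pi$. Here $Z_\pi$ and $Z'_\pi$ count the still and the regular sampled items in $Q_\pi(t-w)$.

Whenever $Z'_\pi$ is not identically zero, $Z_\pi$ is Poisson with mean of order $n$, while $Z'_\pi$ has variance $O(\sqrt n)$. Replace each $Z'_\pi$ in the sum by an independent copy. By (P1), this changes the joint law of the three data by $O(n^{-1/4})$ in total variation.

In the modified model, the regular jumps form a Poisson process independent of the initial values $Y_a(t-w)$ and of the irregular items. Its intensities $n\tilde r_e(s)$ satisfy
$$\int_I|\tilde r_e(s)-r_e(t)|\,ds=o(w).\tag{6}$$
Moreover, conditionally on everything except the still items,
$$\mathbb P(Y_a(s-)=y)\le Cn^{-1/2},\qquad\mathbb P\big(Y_a(s-)=y,\ Y_b(s-)=y'\big)\le Cn^{-1}\tag{7}$$
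for distinct active $a,b$. Both bounds follow from (P1). For the second, note that $D_a(t)$ and $D_b(t)$ are distinct sets of equal measure. Their two differences have positive measure, and their still items supply two independent Poisson variables with means of order $n$.

**Step 3: the contribution of the threads.** Let $H_{a,i}(s)$ count the items scored on thread $a$ during $(t-w,s]$ at moments when the left limit of $Y_a$ equals $j_i$. Evaluating all rates at $t$, put
$$\gamma_{a,i}=\frac{1+p_a(z_i-1)}{1-q_a(z_i-1)},\qquad
\phi_{a,i}(y)=\begin{cases}\gamma_{a,i},&y\le0,\\1-(1-\gamma_{a,i})(v_a/u_a)^y,&y\ge1.\end{cases}$$
Dropping the indices, we have for every integer $y$
$$u\,[\phi(y+1)-\phi(y)]+v\,[\phi(y-1)-\phi(y)]+1_{\{y=0\}}(z-1)[p\,\phi(1)+q\,\phi(0)]=0.\tag{8}$$
For $y\neq0$ this is a direct check. For $y=0$, by (4), the left side equals $1-\gamma+(z-1)(p+q\gamma)=0$.

In the modified model, consider
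$$M(s)=\prod_{a\text{ active}}\ \prod_{i=1,2}z_i^{H_{a,i}(s)}\phi_{a,i}(Y_a(s)-j_i).$$
Each factor lies in $[0,1]$. A jump changes the factor $(a,i)$ by at most $\psi(Y_a(s-)-j_i)$, where $\psi(y)=Ce^{-c|y|}$ for some $c>0$. By (7), the irregular jumps contribute $n\cdot o(w)\cdot O(n^{-1/2})=o(1)$ to the expected change of $M$.

Let $\Delta_eM(s-)$ be the change that a jump of type $e$ would cause at time $s$. The compensation formula for the regular jumps, together with (6) and (7), gives
$$\mathbb EM(t+w)-\mathbb EM(t-w)=n\int_I\mathbb E\sum_er_e(t)\,\Delta_eM(s-)\,ds+o(1).\tag{9}$$

Expand $\Delta_eM$ in the increments of the factors. On thread $a$, entrances have rate $u_a$ and exits have rate $v_a$. Items are scored with an entrance at rate $p_a$, and without an entrance or exit at rate $q_a$. Hence the terms containing exactly one increment sum to zero by (8).

Each remaining term is bounded by a product of two functions $\psi$. For two different threads, its expectation is $O(n^{-1})$ by (7). For the two factors of one thread, its expectation is at most
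$$Cn^{-1/2}\sum_y\psi(y-j_1)\psi(y-j_2)=o(n^{-1/2}).$$
Since $n|I|=2L\sqrt n$, the expression (9) is $o(1)$.

Return to the original model. There $Y_a(t\pm w)$ is Poisson with mean $nt\pm L\sqrt n$. With probability $1-O(L^{-2})$ we have $Y_a(t-w)<j_i$ and $Y_a(t+w)>j_i+L\sqrt n/2$ for all $a,i$. Writing $H_i=\sum_{a\text{ active}}H_{a,i}(t+w)$, we conclude that
$$\mathbb E\,z_1^{H_1}z_2^{H_2}=\prod_{a,i}\gamma_{a,i}+O(L^{-2})+o(1).\tag{10}$$

**Step 4: the intensity of the spread part.** Let $C_0$ be a common Lipschitz constant of the first $R$ threads, and put
$$V=\{x\in A:F(x)\in I,\ \rho(D_x,D_a(t))>(C_0+2)w\text{ for all }a\le R\}.$$
By (2), the last condition removes mass $O(w^{1+\beta})$. The removed part contains on average $o(1)$ items of score $j_i$. By (1), no item of $V$ is preferable to an item of any $B_a$ with $F\in I$. Thus $H_1$ and $H_2$ are functions of $\eta|_{X\setminus V}$.

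Put $\Lambda_i=n\mu\{x\in V:\eta(D_x)=j_i\}$. We claim that
$$\mathbb E|\Lambda_i-\lambda(t)|\le O(L^{-1})+o(1).\tag{11}$$
By (a) and (P3), $\mathbb E\Lambda_i=\lambda(t)+O(L^{-2})+o(1)$. It therefore suffices to show that the upper limit of
$$\mathbb E\Lambda_i^2=n^2\iint_{V^2}\mathbb P\big(\eta(D_x)=\eta(D_y)=j_i\big)\,d\mu(x)\,d\mu(y)$$
is at most $\lambda(t)^2$. Fix $0<\varepsilon<t/4$.

First consider pairs with $\rho(x,y)\ge\varepsilon$. Both differences of $D_x$ and $D_y$ then have measure at least $\varepsilon/3$ for large $n$. The characteristic function of $(\eta(D_x),\eta(D_y))$ is thus bounded in modulus by $e^{-c\varepsilon n|\omega|^2}$ for $\omega\in[-\pi,\pi]^2$. Fourier inversion gives the local limit theorem, uniformly in these pairs:
$$n\,\mathbb P\big(\eta(D_x)=\eta(D_y)=j_i\big)=\varphi_{\rho(x,y)}\big(\sqrt n(F(x)-t),\sqrt n(F(y)-t)\big)+o(1).$$
Here $\varphi_\rho$ is the centered normal density with variances $t$ and covariance $t-\rho/2$. It is bounded and jointly continuous on the relevant range $\varepsilon\le\rho\le3t$, and it integrates to 1. By (d) and the portmanteau theorem, these pairs contribute at most $\lambda(t)^2+o(1)$.

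Now consider pairs with $\rho(x,y)<\varepsilon$. Then $\mu(D_x\cap D_y)\ge t/2$. Applying (P1) to the intersection and (P2) to the two differences bounds the probability by
$$Cn^{-1/2}\,(n\rho(x,y))^{-1/2}\exp\Big(-\frac{n(F(x)-F(y))^2}{4\rho(x,y)}\Big).$$
Fix $x$. On the shell $\{y\in V:\delta/2<\rho(x,y)\le\delta\}$, the image of $\mu$ under $F$ has density at most $C\delta^\beta$, by (2). The integral of our bound over this shell is therefore at most $Cn^{-3/2}\delta^\beta$. The set where $\rho(x,y)=0$ is null.

Sum over $\delta=\varepsilon,\varepsilon/2,\dots$ and use $\mu(V)\le CLn^{-1/2}$. These pairs contribute at most $CL\varepsilon^\beta$. Letting $\varepsilon\to0$ proves (11).

**Step 5: the contribution of the spread part.** We use the compensator method for Poisson convergence, due to Brown [11]. Condition on $\eta|_{X\setminus V}$ and reveal $\eta|_V$ in increasing order of $F$. The image of $\mu|_V$ under $F$ is atomless. So, by (1), the score of an item is determined by its position and by what was revealed before it.

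Consequently, the number $W_i(s)$ of items of $V$ with $F\le s$ and score $j_i$ has the continuous compensator
$$\Lambda_i(s)=n\mu\{x\in V:F(x)\le s,\ \eta(D_x)=j_i\}.$$
The processes $W_1$ and $W_2$ have no common jumps. Hence $\prod_iz_i^{W_i(s)}e^{(1-z_i)\Lambda_i(s)}$ is a martingale starting at 1.

Stop it when $\Lambda_1(s)+\Lambda_2(s)$ reaches $2\lambda(t)+1$. Writing $W_i=W_i(t+w)$, its final value differs from $\prod_iz_i^{W_i}e^{(1-z_i)\lambda(t)}$ by at most $C\sum_i|\Lambda_i-\lambda(t)|$. By (11),
$$\mathbb E\,\Big|\,\mathbb E\big[z_1^{W_1}z_2^{W_2}\,\big|\,\eta|_{X\setminus V}\big]-e^{\lambda(t)(z_1+z_2-2)}\Big|\le O(L^{-1})+o(1).$$
Finally, $N_{j_i}=H_i+W_i$ with probability $1-O(L^{-2})-o(1)$, and the $H_i$ are functions of $\eta|_{X\setminus V}$. Combine the last estimate with (10), and let $n\to\infty$ and then $L\to\infty$. ∎

### 3.4 From Two Classes to All Classes

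*Proof of Theorem 2.* We first keep the Poisson model and count only retained items. Fix an integer $\ell$ and put $h=\lfloor n^{1/4}\rfloor$. Then
$$\frac{C_{n,m}}n=\int_0^1\frac1\ell\sum_{i=1}^\ell1\{N_{\lfloor nt\rfloor+ih}=m\}\,dt+O(\ell h/n).$$
By Lemma 4, for almost every $t$ the $\ell$ indicators are asymptotically pairwise independent with mean $g_m(t)$. Dominated convergence gives
$$\limsup_n\mathbb E\Big|\frac{C_{n,m}}n-\int_0^1g_m\Big|\le\ell^{-1/2},$$
and $\ell$ is arbitrary.

We now pass to a sample of exactly $n$ items. By (1), the scores of retained items depend only on the sample in $U=\{F\le t_0\}$. The law of the $n$-sample restricted to $U$ has density
$$\frac{\mathbb P\big(\mathrm{Poisson}(n\mu(X\setminus U))=n-l\big)}{\mathbb P(\mathrm{Poisson}(n)=n)}$$
with respect to the law of $\eta|_U$, where $l$ is the number of items in $U$. Since $\mu(X\setminus U)>0$, this density is bounded uniformly in $n$, by (P1) and Stirling's formula. Convergence in probability therefore carries over.

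It remains to restore the other items. By Lemma 1, the flat items affect $o(n)$ classes in expectation. Let $\varepsilon$ be the mass of the items that are neither flat nor retained. They affect at most $\varepsilon n$ classes in expectation. In (3), restoring them adds an independent variable whose mean integrates to $\varepsilon$, so $\int g_m$ changes by at most $\varepsilon$. Letting $R\to\infty$ and $t_0\uparrow\operatorname{ess\,sup}F$ makes $\varepsilon\to0$. ∎

Some hypothesis is needed in Theorem 2.

**Proposition 1.** *There is a space $(X,\mu,\prec)$ for which $\mathbb EC_n/n$ does not converge.*

*Proof.* Let $X$ consist of three parts of mass $1/3$. The first two are $[0,1]$ and $\mathbb T=\mathbb R/\mathbb Z$, with uniform laws. The third is $[0,1]\times\mathbb T$, with a law $\nu$ whose first marginal is uniform. The items preferable to $(s,\theta)$ are those of $[0,s]$ in the first part and of the arc $[\theta,\theta+\frac12]$ in the second. There are no other relations. The first two parts are flat, and $\kappa=1_{[1/6,1/2]}$.

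If $\nu$ has a bounded density, the third part is spread, and the limit is $(1-1/e)/3$. If $\nu$ is carried by the graph of a step function $\theta(s)$, the third part is a finite union of thin antichains, one at each level, and the limit is $1/6$.

Both families are weakly dense in the compact space of admissible $\nu$, and each map $\nu\mapsto\mathbb EC_n$ is continuous. For either limit $c$, the sets $\bigcup_{n\ge N}\{\nu:|\mathbb EC_n/n-c|<1/N\}$ are therefore open and dense. By Baire's theorem, some $\nu$ has both values as limit points. ∎

## 4 Further Theoretical Explorations

### 4.1 Ties among Random Vectors

Consider the Pareto order on $\mathbb R^d$, $d\ge2$, and a distribution with continuous marginals. The scores depend only on the copula. We may thus assume that $\mu$ has uniform marginals on $[0,1]^d$. Then $F$ is the copula itself, and $\rho(x,y)\le\|x-y\|_1$.

**Proposition 2.** *The absolutely continuous part of $\mu$ is carried by countably many spread sets. If the singular part is carried by countably many rectifiable curves, then the space is tame.*

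*Proof.* Let $f$ be the density of the absolutely continuous part. For almost every $x$ with $f(x)>0$,
$$\partial_iF(x)\ge\int_{y_{-i}\le x_{-i}}f(x_i,y_{-i})\,dy_{-i}>0,$$
where positivity follows from the density theorem in the slice through $x$. Remove a Lebesgue null set carrying the singular part. Almost all the remaining mass lies in the sets $A_M$, $M\in\mathbb N$, defined by $f(x)\le M$ and
$$F(x)-F(x-he_i)\ge h/M\qquad(1\le i\le d,\ 0\le h\le1/M).$$

Let $x,y\in A_M$, and suppose without loss of generality that $x_i-y_i=h=\|x-y\|_\infty$. Then
$$\rho(x,y)\ge F(x)-F(x-he_i)\ge h/M^2.$$
Hence the set in (2) has diameter at most $2M^2\delta$. By (1), it meets each line parallel to $e_1$ in a set of diameter at most $M^2|J|$. Its measure is at most $M^3(2M^2\delta)^{d-1}|J|$, so $A_M$ is spread.

Now let $\gamma$ be a Lipschitz curve. A Lipschitz function of one variable maps null sets, and the set where its derivative vanishes, to null sets. Since the marginals are uniform, $\mu$ gives no mass to the image under $\gamma$ of a null set or of $\{\gamma_i'=0\}$. The image of $\{(F\circ\gamma)'=0\}$ is flat.

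The remaining parameters are covered by countably many sets on which every $\gamma_i$ is strictly monotone and $|F(\gamma(s))-F(\gamma(s'))|\ge c|s-s'|$ for some $c>0$. The image of each such set is thin. It is a chain if all coordinates move in the same direction, and an antichain otherwise. ∎

**Corollary 1.** *For every distribution with a density on $\mathbb R^d$, $d\ge2$, we have in probability*
$$\frac{C_{n,m}}n\to\int_0^1e^{-\kappa(t)}\frac{\kappa(t)^m}{m!}\,dt,\qquad\frac{C_n}n\to\int_0^1\big(1-e^{-\kappa(t)}\big)\,dt\le1-\frac1e.$$
*The limiting fraction of untied items is at most $1/e$. Both constants are optimal in every dimension.*

*Proof.* The copula has a density, so Theorem 2 applies with $\lambda=\kappa$. The bounds follow from Jensen's inequality and from $\kappa e^{-\kappa}\le1/e$.

For optimality, take the Gumbel copula with generator $\chi(s)=\exp(-s^{1/\theta})$, $\theta\ge1$, which has a density. By [9], its Kendall distribution function is
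$$\sum_{i=0}^{d-1}\frac{(-s)^i\chi^{(i)}(s)}{i!},\qquad s=\chi^{-1}(t).$$
This equals $t+tP_\theta(\log t)$, where $P_\theta$ is a polynomial of degree less than $d$ with coefficients $O(1/\theta)$. Thus $\kappa\to1$ pointwise as $\theta\to\infty$. ∎

In the plane, the Gumbel copula with Kendall's coefficient $\tau=1-1/\theta$ has $\kappa(t)=\tau-(1-\tau)\log t$. Hence
$$\frac{C_n}n\to1-\frac{e^{-\tau}}{2-\tau}.$$
As $\tau$ increases to 1, the limit increases from $1/2$ to $1-1/e$. At $\tau=1$ the sample is a chain, and the limit jumps to 1.

### 4.2 Independent Criteria

**Proposition 3.** *For $d\ge2$ independent continuous criteria, $C_n/n$ converges in probability to*
$$c_d=\int_0^\infty\Big(1-e^{-s^{d-1}/(d-1)!}\Big)e^{-s}\,ds.$$
*In particular, $c_2=1/2$ and $c_3=0.344\ldots$. As $d\to\infty$,*
$$c_d\sim\Gamma(1-1/e)\,(2\pi d)^{-1/(2e)}\,e^{-(d-1)/e}.$$

*Proof.* Here $F$ is a product of $d$ independent uniform variables, so $\kappa(t)=(-\log t)^{d-1}/(d-1)!$. Corollary 1 gives the integral.

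Put $m=d-1$ and $b=(m!)^{1/m}$, and let $E$ be a standard exponential variable. Then $c_d=\mathbb E\exp(-bE^{1/m})$. Stirling's formula gives $b=m/e+\log(2\pi m)/(2e)+o(1)$. The variable $\exp(-b(E^{1/m}-1))$ tends to $E^{-1/e}$, and for large $m$ it is at most $E^{-b/m}\le1+E^{-1/2}$. By dominated convergence, $e^bc_d\to\Gamma(1-1/e)$. ∎

## 5 Further Practical Explorations

Two sorting procedures are tested in [1]. *PO-count* uses the scores studied above. By Proposition 3, its mean class size for independent objectives tends to $1/c_d$, which grows exponentially with $d$. A given pair of items is rarely tied, but most items are tied with some other item.

*PO-prob* estimates $\operatorname{po}$ from the empirical marginals. For continuous data it sorts items by the product of their $d$ coordinate ranks, and its ties are an arithmetic matter.

**Proposition 4.** *For independent continuous criteria, the expected number of pairs tied by PO-prob is $(6/\pi^2)\log n+O(1)$ if $d=2$, and tends to 0 for each fixed $d\ge3$.*

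*Proof.* The rank vectors of two items are uniform among the $(n(n-1))^d$ pairs that differ in every coordinate. By the divisor bound, only $n^{o(1)}$ vectors share a given product. The expectation is therefore at most $n^{2-d+o(1)}$.

For $d=2$, a tie means $r_1/r_1'=r_2'/r_2=a/b$ with $a\ne b$ coprime. With $\varphi$ denoting Euler's function, there are $2\varphi(m)$ such fractions with $\max(a,b)=m$. The expectation equals
$$\frac1{n(n-1)}\sum_{m=2}^n\varphi(m)\lfloor n/m\rfloor^2=\frac6{\pi^2}\log n+O(1).\qquad∎$$

Thus, with three or more independent objectives and a large sample, PO-prob yields a total order with probability tending to 1. PO-count estimates the same function, yet leaves most items to a tie-breaking rule. These statements concern fixed $d$ and independent samples, and do not by themselves describe an evolving population.

## 6 Conclusion

The Kendall distribution decides, for every partial order, whether sorting by $k$-Pareto optimality has $o(n)$ classes. In tame spaces the geometry of the dominating sets determines the exact law of the class sizes: spread mass, chains and thin antichains contribute independent Poisson, Bernoulli and geometric terms. For any density in two or more dimensions, at least 63% of the items are asymptotically tied.

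Three questions remain open. We do not know the best constant in place of $1/3$ in Theorem 1. We do not know which laws can arise along subsequences in spaces that are not tame. We also do not know the fluctuations of $C_n$ for general densities.

## References

[1] J. Ruppert, M. Aleksandrova, T. Engel. $k$-Pareto optimality-based sorting with maximization of choice. AISTATS 2022; arXiv:2201.08206.

[2] C. M. Fonseca, P. J. Fleming. Genetic algorithms for multiobjective optimization: formulation, discussion and generalization. *Proc. 5th Int. Conf. on Genetic Algorithms*, 1993.

[3] B. Bollobás, P. Winkler. The longest chain among random points in Euclidean space. *Proc. Amer. Math. Soc.* 103, 1988.

[4] J. Calder, S. Esedoḡlu, A. O. Hero. A Hamilton–Jacobi equation for the continuum limit of nondominated sorting. *SIAM J. Math. Anal.* 46, 2014.

[5] D. Dumont. Interprétations combinatoires des nombres de Genocchi. *Duke Math. J.* 41, 1974.

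[6] O. Barndorff-Nielsen, M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.* 11, 1966.

[7] A. Ilienko, B. Jin. Pareto points in growing dimensions. arXiv:2603.18698, 2026.

[8] C. Genest, L.-P. Rivest. Statistical inference procedures for bivariate Archimedean copulas. *J. Amer. Statist. Assoc.* 88, 1993.

[9] P. Barbe, C. Genest, K. Ghoudi, B. Rémillard. On Kendall's process. *J. Multivariate Anal.* 58, 1996.

[10] J. Cheeger, B. Kleiner. Differentiating maps into $L^1$, and the geometry of BV functions. *Ann. of Math.* 171, 2010.

[11] T. C. Brown. A martingale approach to the Poisson convergence of simple point processes. *Ann. Probab.* 6, 1978.
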